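# THE WHOLE COVER OR NOTHING: WHICH GROUP A RELATION PENALTY SELECTS, AND WHICH GROUPS IT CANNOT REACH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Orthogonal recurrent networks penalised on identities of a finite group have been seen to represent a larger group, the cover $\widehat G$ that those identities present. We ask whether training must realise the cover, and whether it always can. We answer both questions as the width $H$ grows, from Haar initialisation, for any fixed number of steps of Riemannian gradient descent or of a broad class of updates built from the identities. The cover is forced: every word that is nontrivial in $\widehat G$ keeps normalised trace zero. But it can be out of reach. If $\widehat G$ contains an infinite subgroup with Kazhdan's property (T), the penalty stays above a positive constant times $H$, although exact solutions exist at every width. The constant does not depend on the number of steps, the step sizes or the update. Every finite target with at least two tokens has such a list of identities. If instead $\widehat G$ has a free co-amenable subgroup, there is no such floor. The lower bound rests on a theorem about free group factors: the Connes–Jones cocycle of an infinite Kazhdan group cannot be untwisted even approximately.

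## 1 INTRODUCTION

Give an orthogonal recurrence of width $H$ three tokens $a,b,c$, and ask it to count each of them modulo 5. Help it with a penalty on nine identities of the target $\mathbb Z_5^3$:

$$x^5,\qquad [x,[x,y]]\qquad (x,y\in\{a,b,c\},\ x\ne y). \tag{1}$$

Three commuting plane rotations solve the task and make the penalty vanish. A wide network started at random does not come close. There is a constant $c_0>0$ such that, after any fixed number of gradient steps of any sizes, the penalty divided by $H$ converges to at least $c_0$. The obstruction disappears if the six double commutators are dropped. It also disappears if the three commutators $[x,y]$ are added. Its cause is the group that (1) presents, which is infinite and has property (T).

The question comes from Anonymous (2027). That paper applies a relation penalty (Laird et al., 2024) to identities that hold in a target $G$ but present a larger group $\widehat G$. Its trained models represent $\widehat G$, and fail on words that have infinite order there. Since $G$ satisfies the same identities, the paper treats this choice as an empirical fact that its setup does not force. All the covers it tries are finite or virtually cyclic. We show that at large width the choice is forced, and that for other covers the same mechanism stops training altogether.

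**Contributions.** (i) **The cover is forced** (§3). Training conserves a grading by $\widehat G$, so it learns no identity that does not follow from the penalised ones (Theorem 1). (ii) **Covers that cannot be reached** (§4). An infinite Kazhdan subgroup of $\widehat G$ gives a floor proportional to the width (Theorem 2, the main result). (iii) **Covers that can** (§4). The floor is zero for a class that includes amenable groups, virtually free groups and surface groups (Proposition 1). (iv) **The mechanism** (§5). Property (T) would make the outcomes of independent runs partly conjugate, and the grading forbids this.

**Scope.** The operators are orthogonal and Haar-initialised, and the width tends to infinity before the number of steps does. We report no experiments.

## 2 SETUP AND THE INFINITE-WIDTH LIMIT

**Identities and their cover.** Let $\Sigma$ be a finite alphabet with $|\Sigma|\ge2$, let $F$ be the free group on $\Sigma$, and let $\mathcal R\subset F$ be a finite list of penalised words. Their *consequences* form the normal closure $N$ of $\mathcal R$. The cover is $\widehat G=F/N$, and $\bar w$ is the image of a word $w$ in it.

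The model has one operator $A_x\in O(H)$ per token. States are row vectors, so $A_{vw}=A_vA_w$ and $A_{x^{-1}}=A_x^\top$. The penalty is

$$P(A)=\sum_{w\in\mathcal R}\|A_w-I\|_F^2 .$$

**Training.** The $A_x^{(0)}$ are independent and Haar distributed on $O(H)$ or $SO(H)$. A *relational rule* updates them by

$$A_x^{(t+1)}=A_x^{(t)}\exp\big(X_x^{(t)}+E_x^{(t)}\big). \tag{2}$$

Here $X_x^{(t)}$ is the skew-symmetric part of a real noncommutative polynomial in matrices $A_w^{(i)}$ with $w\in N$ and $i\le t$. The polynomial may depend on $x$ and $t$, but not on $H$. The term $E_x^{(t)}$ may depend on anything. It must be the sum of a skew matrix of rank $o(H)$ and a skew matrix of Frobenius norm $o(\sqrt H)$, in probability.

Riemannian gradient descent on $P$ is relational. An occurrence $w=pxq$ of a token contributes $A_{qpx}-A_{qpx}^\top$ to its gradient. An occurrence $w=px^{-1}q$ contributes $A_{x^{-1}qp}^\top-A_{x^{-1}qp}$. These cyclic shifts of $w$ lie in $N$. Momentum, schedules, weights and penalties on further consequences are also allowed.

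The task loss fits in $E$. On a batch containing $n$ tokens its gradient has rank at most $2n$, whatever the readout and the initial state. So cross-entropy may be added on batches of $o(H)$ tokens.

**Degrees.** Let $\lambda$ be the left regular representation of $F$. It generates a C\*-algebra $\mathcal A$ and a von Neumann algebra $M=L(F)$, with trace $\tau$ and norms $\|y\|_k=\tau(|y|^k)^{1/k}$. An element $y=\sum_w y_w\lambda(w)$ of $M$ has *degree* $g\in\widehat G$ if $y_w=0$ whenever $\bar w\ne g$.

Degrees multiply under products and invert under adjoints. The elements of degree $e$ form the subalgebra $L(N)$, and elements of any other degree have trace zero. A *graded tuple* is a family of unitaries $U_x\in M$ of degrees $\bar x$, for $x\in\Sigma$. We write $U_w$ for the corresponding product.

**Lemma 1** (the limit is graded; proof in Appendix A)**.** *For every relational rule and every $T$ there is a graded tuple $U$ such that, for every word $w$,*
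$$H^{-1}\operatorname{Tr}A_w^{(T)}\to\tau(U_w)$$
*in probability as $H\to\infty$. In particular $P(A^{(T)})/H\to\sum_{w\in\mathcal R}\|U_w-1\|_2^2$.*

The *floor* of $\mathcal R$ is the infimum of this last limit over all relational rules and all $T$.

## 3 WHY TRAINING REALISES THE COVER

**Theorem 1** (no identity is learned for free)**.** *If $\bar w\neq e$, then for every relational rule and every $T$,*
$$H^{-1}\operatorname{Tr}A_w^{(T)}\to0\qquad\text{and}\qquad H^{-1}\|A_w^{(T)}-I\|_F^2\to2$$
*in probability.*

Indeed, $U_w$ has degree $\bar w$, so its trace vanishes. An identity of the target that fails in $\widehat G$ is therefore violated as badly after training as before. If the penalty per unit width tends to zero, the normalised character tends to the regular character of $\widehat G$. No proper quotient can be selected.

**Corollary 1** (spectra and multiplicities)**.** *If $\bar w$ has order $m$, the limiting eigenvalue distribution of $A_w^{(T)}$ is invariant under rotation by $2\pi/m$. If $\bar w$ has infinite order, it is uniform. If $\widehat G$ is finite and $\rho$ is a representation of it with $\max_x\|\rho(\bar x)-A_x^{(T)}\|_F\le\delta\sqrt H$, then each complex irreducible representation of dimension $d$ fills a fraction $d^2/|\widehat G|+O(\delta)+o(1)$ of $\rho$.*

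The first two claims hold because the $k$th moment vanishes unless $\bar w^k=e$. The third follows from orthogonality of characters.

**A run that succeeds.** Take $\mathcal R=\{a^2,b^2\}$, two identities of the Klein four-group that present $D_\infty$. Gradient descent with step $1/16$ moves each eigen-angle of each generator by $\varphi\mapsto\varphi-\frac14\sin2\varphi$. Every angle except $\pm\pi/2$ tends to $0$ or $\pi$, so the limiting penalty tends to zero as $T$ grows. The angles of $A_{ab}$ stay uniform throughout, whereas the target would need them at $0$ and $\pi$.

## 4 WHICH COVERS CAN IT REALISE?

A group $\Lambda$ with finite generating set $S$ has *property (T)* if there is $\kappa\in(0,1]$ such that every vector $\xi$ of every unitary representation satisfies

$$\|\xi-\xi_0\|\le\kappa^{-1}\max_{s\in S}\|s\xi-\xi\|, \tag{3}$$

where $\xi_0$ is its projection onto the invariant vectors (Bekka et al., 2008).

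**Theorem 2** (the floor; proof in Appendix B)**.** *Suppose $\widehat G$ contains an infinite subgroup with property (T). There is $c_0>0$, depending only on $\mathcal R$, such that every graded tuple satisfies*
$$\sum_{w\in\mathcal R}\|U_w-1\|_2^2\ge c_0 .$$
*Hence, for every relational rule and every $T$, the ratio $P(A^{(T)})/H$ converges in probability to a limit of at least $c_0$.*

**Corollary 2** (every target is affected; proof in Appendix C)**.** *The list (1) has a positive floor. Every finite group, on every generating alphabet with at least two tokens, has a finite list of identities with a positive floor and a residually finite cover.*

**Solutions of the right kind exist.** Theorem 1 alone gives a floor when $\widehat G$ is not hyperlinear, that is, when no matrices approximate its regular character. Such groups were found recently (Alekseev et al., 2026). That explanation does not apply to a residually finite cover. The regular representations of its finite quotients have zero penalty, and they satisfy the conclusion of Theorem 1 on any finite set of words. Theorem 2 says that training cannot find them.

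For the converse, call a subgroup $\Gamma\le\widehat G$ *co-amenable* if the action on $\widehat G/\Gamma$ has Følner sets.

**Proposition 1** (covers without a floor; proof in Appendix C)**.** *If $\widehat G$ has a free co-amenable subgroup, possibly trivial, then the floor of $\mathcal R$ is zero.*

This includes every cover studied by Anonymous (2027). It also includes virtually free groups, surface groups, the braid group $B_3$ and $F_2\times\mathbb Z$. The rule it provides is designed for the purpose, and gradient descent may still be trapped.

The floor is thus not monotone in the list. For the three counters, the fifth powers alone present a virtually free group. List (1) together with the commutators presents a finite group. Both have floor zero, and (1) lies between them.

## 5 RIGIDITY VERSUS FREENESS

We outline the proof of Theorem 2. Suppose that graded tuples could have arbitrarily small penalty, and restrict attention to the Kazhdan subgroup $\Lambda$.

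**Independent runs are far from conjugate.** At infinite width, two independent initialisations are free copies of each other. Since $\Lambda$ is not amenable, the grading keeps the two outcomes from having any almost-intertwiner. The bound depends only on $\Lambda$ and its generators (Lemma 2).

**Nearby runs are conjugate.** Join the two initialisations by a continuous path. Along it, the quality of the best intertwiner with the starting point passes continuously from perfect to poor. Property (T) turns a good intertwiner into a nonzero exact one. If the representation is irreducible, an exact intertwiner is a multiple of a unitary, and so is perfect. The quality therefore skips an interval, which a continuous function cannot do.

**Finding an irreducible piece.** The difficulty is that the representation may split into ever smaller almost invariant pieces, which could stop being conjugate one at a time. We use a theorem of Akemann and Ostrand to show that, for each tuple, such pieces cannot be arbitrarily small. We then exhaust the space by pieces, smallest first. One of them cannot be subdivided indefinitely, and it contains the irreducible piece we need (Lemmas 3–5).

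## 6 RELATED WORK

**Relation penalties and large matrices.** Laird et al. (2024) penalise defining relations. Anonymous (2027) observes the covers and finds local minima for several finite presentations. Our floor needs no local minimum, and it survives reweighting and the addition of consequences. Theorem 1 is a dynamical relative of the reduction of Eguchi & Kawai (1982), in which a symmetry makes open Wilson loops vanish. Here a grading does that job, even when $\widehat G$ has no nontrivial one-dimensional characters. Gamarnik et al. (2024) prove lower bounds for dynamics run for dimension-free times on random objectives. Our objective is deterministic.

**Cocycles on free group factors.** A graded tuple with zero penalty is the same as an untwisting of the cocycle action of $\widehat G$ on $L(N)$. Connes & Jones (1985) introduced this cocycle and showed that property (T) prevents exact untwisting. Popa (2018) proved that cocycle actions of amenable groups on $\mathrm{II}_1$ factors untwist, and found many further exact obstructions. An exact obstruction does not imply a floor: $F_2\times\mathbb Z$ is obstructed in Popa's sense, yet falls under Proposition 1. To our knowledge, Theorem 2 is the first obstruction to approximate untwisting of this cocycle for a residually finite group. A related measure-theoretic notion is the approximate treeability of Goldbring et al. (2025).

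**Approximate representations of Kazhdan groups.** Kun (2016) decomposed sofic approximations into expanders by repeatedly choosing a smallest almost invariant set and improving it. Alekseev et al. (2026) carried this strategy over to matrices, using resolvents in place of complements. Lemmas 3–5 follow their approach. We prove the version needed in a $\mathrm{II}_1$ factor, where the size of a smallest piece must first be shown to be positive. Peterson (2026) combines property (T) with open-and-closed arguments in ultraproducts, and our last step is of that kind. The path we use is the free deformation of Ioana et al. (2008).

## 7 LIMITATIONS AND CONCLUSION

The constant $c_0$ comes from a compactness argument, and we have no numerical value for it. We show that the time needed to pass below the floor diverges with $H$, but not how fast. Adam in exponential coordinates, used by Anonymous (2027) at widths 24 and 48, is not a relational rule. Theorem 1 thus explains an idealisation of those experiments. Normalised traces also miss subspaces of dimension $o(H)$, on which a model could still solve its task. Some covers, such as $F_2\times F_2$, are decided by neither Theorem 2 nor Proposition 1.

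Within these limits, a penalised identity is not harmless merely because it is true of the target. A wide network can satisfy a list only by realising the whole group that the list presents, and some groups cannot be realised from a random start.

## A PROOF OF LEMMA 1

For skew-adjoint $Y$ and $Y'$, Duhamel's formula gives

$$\|e^Y-e^{Y'}\|\le\|Y-Y'\| \tag{4}$$

in both the Frobenius norm and $\|\cdot\|_2$.

**Without the term $E$.** Run (2) in the full group C\*-algebra $C^*(F)$, starting from the generators and reading transposes as adjoints. The initial matrices define a representation $\sigma_H$ of $C^*(F)$, which maps this run to the matrix run.

Independent Haar orthogonal matrices are asymptotically free (Collins & Śniady, 2006): $H^{-1}\operatorname{Tr}\sigma_H(w)\to0$ in probability for each $w\ne e$ in $F$. The same holds on $SO(H)$, by conditioning on an event of probability $2^{-|\Sigma|}$. By norm density, $H^{-1}\operatorname{Tr}\sigma_H(y)\to\tau(\lambda(y))$ for all $y\in C^*(F)$.

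Let $U^{(t)}$ be the image of the run under $\lambda$. The tuple $U^{(0)}$ is graded. If the tuples up to time $t$ are graded, then each $U_w^{(i)}$ with $w\in N$ lies in $L(N)$. So does the exponential in (2). Hence $U^{(t+1)}$ is graded.

**With the term $E$.** We show by induction that the runs with and without $E$ differ by $o(\sqrt H)$ in Frobenius norm. On orthogonal matrices, a fixed polynomial is bounded in operator norm and Lipschitz in Frobenius norm, uniformly in $H$. By (4), it remains to compare $e^{X+E}$ with $e^X$ when $X$ has operator norm at most $C$ and $E$ has rank $o(H)$.

Fix $k$. The vectors $v$ with $EX^jv=0$ for $0\le j\le k$ form a subspace of codimension at most $(k+1)\operatorname{rank}E$. On it, $(X+E)^jv=X^jv$ for $j\le k+1$. Both exponentials are orthogonal, so Taylor's formula with integral remainder gives

$$\frac1H\|e^{X+E}-e^X\|_F^2\le\frac{4(k+1)\operatorname{rank}E}{H}+\Big(\frac{2C^{k+1}}{(k+1)!}\Big)^2 .$$

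Let $H\to\infty$ and then $k\to\infty$. ∎

## B PROOF OF THEOREM 2

Suppose that graded tuples have arbitrarily small penalty. We may take them in $\mathcal A$. To see this, write $\lambda(x)^*U_x=e^Y$ with $Y\in L(N)$ skew-adjoint, truncate the Fourier series of $Y$ symmetrically, and apply (4).

Let $\Lambda\le\widehat G$ be infinite with property (T). Fix a finite symmetric generating set $S$ and a constant $\kappa$ as in (3). For $s\in S$, fix a word $v_s$ spelling it and put $u_s=U_{v_s}$. This is a unitary of degree $s$ in $\mathcal A$.

Let $w_1,w_2,\dots$ enumerate the kernel of the map from the free group on $S$ to $\Lambda$. Put

$$D=\sum_{j\ge1}2^{-j}(u_{w_j}-1)^*(u_{w_j}-1),\qquad \partial(y)=\max_{s\in S}\|u_sy-yu_s\|_2 .$$

Substituting $v_s$ for $s$ turns each $w_j$ into a product of conjugates of words in $\mathcal R^{\pm1}$. So $\tau(D)$ can be made arbitrarily small.

Call a nonzero projection $p\in M$ *$(\alpha,\beta)$-good* if $\partial(p)\le\alpha\|p\|_2$ and $\tau(Dp)\le\beta\tau(p)$. Call it *$\theta$-good* if it is $(\theta,\theta)$-good. In this appendix $[\cdot,\cdot]$ is the additive commutator. Limits in $n$, and the phrase "most $n$", refer to a fixed nonprincipal ultrafilter $\omega$. We use the fact that $\xi_0$ in (3) lies in the closed convex hull of the orbit of $\xi$.

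### B.1 What the grading forbids

An infinite Kazhdan group is not amenable. By Kesten (1959), the operator $|S|^{-1}\sum_{s}s$ on $\ell^2(\widehat G)$ therefore has norm $r<1$.

**Lemma 2.** *(a) For any unitaries $V_s$ on a Hilbert space $\mathcal K$, the operator $|S|^{-1}\sum_su_s\otimes V_s$ on $\ell^2(F)\otimes\mathcal K$ has norm at most $r$.*

*(b) For fixed $u$ and $\theta<1-r$, the traces of $\theta$-good projections are bounded away from zero.*

*Proof.* (a) Split $\xi=\sum_g\xi_g$ according to the cosets of $N$, and let $f(g)=\|\xi_g\|$. The operator $u_s\otimes V_s$ maps the $g$-component into the $sg$-component. So the $g$-component of the image of $\xi$ has norm at most $|S|^{-1}\sum_sf(s^{-1}g)$. This function of $g$ has $\ell^2$ norm at most $r\|\xi\|$.

(b) The theorem of Akemann & Ostrand (1975) (see also Brown & Ozawa, 2008) concerns the left and right reduced C\*-algebras of $F$. It states that multiplication, taken modulo compact operators on $\ell^2(F)$, extends to a \*-homomorphism on their minimal tensor product. By (a), the operator $\Theta\xi=|S|^{-1}\sum_su_s\xi u_s^*$ thus has essential norm at most $r$.

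Suppose $p_k$ are $\theta$-good with $\tau(p_k)\to0$. The unit vectors $\xi_k=p_k/\|p_k\|_2$ have Fourier coefficients of modulus at most $\tau(p_k)^{1/2}$, so they tend weakly to zero. Hence $\limsup\|\Theta\xi_k\|\le r$. But goodness gives $\|\Theta\xi_k\|\ge1-\theta>r$. ∎

### B.2 Improving a projection

Put $\eta=\kappa/1000$.

**Lemma 3.** *For each $\theta>0$ there is $d(\theta)\in(0,1]$, independent of $u$, with the following property. For every $(\eta,d(\theta))$-good $p$ there is a $\theta$-good $p'$ with $\|p'-p\|_2\le\|p\|_2/100$.*

*Proof.* Otherwise there are tuples $u^{(n)}$ and $(\eta,1/n)$-good projections $p_n$ with no such $p'$. Rescale the $n$th trace so that $\tau(p_n)=1$, and form the Hilbert space ultraproduct of the resulting $L^2$ spaces.

Let $\mathcal K$ be the subspace fixed by left multiplication and by right multiplication by every $u_{w_j}$. Since the $w_j$ form a normal subgroup, conjugation by the $u_s$ preserves $\mathcal K$. It defines a representation of $\Lambda$ there. The vector $\xi=(p_n)$ lies in $\mathcal K$, because $\|(u_{w_j}-1)p_n\|_2^2\le2^j/n$ and the $w_j$ are closed under inversion. By (3), $\|\xi-\xi_0\|\le10^{-3}$.

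Fix $0<\varepsilon<10^{-4}$. Choose a finite convex combination $(h_n)$ of conjugates of $\xi$ at distance less than $\varepsilon$ from $\xi_0$. Then $0\le h_n\le1$ and $\|h_n\|_2\le1$. For most $n$,

$$\partial(h_n)\le2\varepsilon,\qquad\|h_n-p_n\|_2\le1/700,\qquad\tau(Dh_n^2)\le\varepsilon .$$

The last bound holds because $(h_n)\in\mathcal K$ and the series for $D$ converges uniformly. Fix such an $n$ and drop the index.

Let $\chi_a$ be the indicator function of $(\sqrt a,\infty)$. An inequality of Connes (1976, Lemma 1.2.6) states that, for positive $h$ and $k$,

$$\int_0^\infty\|\chi_a(h)-\chi_a(k)\|_2^2\,da\le\|h-k\|_2\,\|h+k\|_2 .$$

Apply it with $k=u_s^*hu_s$ and sum over $s$. For some $a\in[1/9,4/9]$, the projection $p'=\chi_a(h)$ has $\partial(p')^2\le12|S|\varepsilon$. Since $p'\le9h^2$, we also have $\tau(Dp')\le9\varepsilon$.

On $[0,1]$ we have $|\chi_a(t)-t|\le3t(1-t)$. Moreover $h-h^2=(1-h)(h-p)+(p-h)p$. Together these give $\|p'-p\|_2\le7\|h-p\|_2\le1/100$. For small enough $\varepsilon$, the projection $p'$ is $\theta$-good, a contradiction. ∎

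### B.3 Exhausting the space, smallest pieces first

The operator $R$ below records the part of the space that has not yet been used.

**Lemma 4.** *Let $0<\theta<1-r$ and $K\ge1$, and suppose $16K\tau(D)\le\theta$. There are a $\theta$-good projection $q$ and an element $0\le R\le(1+KD)^{-1}$ of $M$ such that:*

*(a) $\sum_s\|[u_s,R]q\|_2^2\le2^{15}|S|\theta\,\tau(q)$;*

*(b) $\tau\big(q(R^3-R^2/4)\big)\ge2^{-13}\tau(q)$;*

*(c) every $\theta$-good $p$ with $\tau(p)<\tau(q)/2$ has $\tau(Rp)<\tau(p)/8$.*

*Proof.* **The process.** Put $Z_0=1+KD$, and write $R_j=Z_j^{-1}$. At stage $j\ge1$, call a $\theta$-good $p$ *available* if $\tau(R_{j-1}p)\ge\tau(p)/8$. If none is available, stop. Otherwise, the infimum of the available traces is positive by Lemma 2(b). Choose an available $q_j$ whose trace is at most twice this infimum, and put $Z_j=Z_{j-1}+q_j$.

For $t\in[j-1,j)$, set $q=q_j$, $Z=Z_{j-1}+(t-j+1)q_j$ and $R=Z^{-1}$. Then

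$$\tfrac{d}{dt}\tau(R)=-\tau(qR^2),\qquad\tfrac{d}{dt}\tau(R^2)=-2\tau(qR^3).$$

Since $Z_{j-1}\le Z\le2Z_{j-1}$, we have $R_{j-1}/2\le R\le R_{j-1}$. The upper bound gives (c), and also $R\le(1+KD)^{-1}$, at every time. The lower bound and Cauchy–Schwarz give $\tau(qR^2)\ge\tau(qR)^2/\tau(q)\ge\tau(q)/256$. Therefore

$$\int\tau(q)\,dt\le256. \tag{5}$$

By Lemma 2(b), the process stops after some finite number $J$ of stages. The projection $1$ is $\theta$-good, so $\tau(R_J)<1/8$. Using $R_0^2\ge1-2KD$ and $R_J^2\le R_J$, we get

$$\int\tau\big(q(R^3-\tfrac14R^2)\big)dt=\tau\big(\tfrac12R_0^2-\tfrac14R_0\big)-\tau\big(\tfrac12R_J^2-\tfrac14R_J\big)\ge\tfrac3{16}-\tfrac1{32}>\tfrac18. \tag{6}$$

**The commutators.** Fix $s$, and let a prime denote the conjugation $y'=u_s^*yu_s$. Put

$$\Phi=\tau\log\tfrac{Z+Z'}2-\tfrac12\tau\log Z-\tfrac12\tau\log Z' .$$

Concavity of $\tau\circ\log$ gives $\Phi\ge0$. Since $Z_0\ge1$ and $\log(1+t)\le t$, we have $\Phi(0)\le K\tau(D)$. With $C=(Z+Z')^{-1}$,

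$$\dot\Phi=-\tfrac12\tau\big(q(R+R'-4C)\big)+\tau\big((q'-q)(C-\tfrac12R')\big).$$

From $C=R(R+R')^{-1}R'$ and $R+R'\le2$ we obtain

$$R+R'-4C=(R-R')(R+R')^{-1}(R-R')\ge\tfrac12(R-R')^2 .$$

Both $C$ and $R'/2$ lie between $0$ and $1/2$. The support of $q'-q$ has trace at most $2\tau(q)$, so $\|q'-q\|_1\le\sqrt2\,\theta\,\tau(q)$. It follows that

$$\dot\Phi\le-\tfrac14\|[u_s,R]q\|_2^2+\theta\tau(q).$$

Integrate, use (5), and sum over $s$:

$$\int\sum_s\|[u_s,R]q\|_2^2\,dt\le1025\,|S|\,\theta. \tag{7}$$

**Choosing a time.** We have $256\cdot2^{-13}+1025\cdot2^{-15}<1/8$. By (5)–(7), there is a time at which

$$\tau\big(q(R^3-\tfrac14R^2)\big)>2^{-13}\tau(q)+\frac{1}{2^{15}|S|\theta}\sum_s\|[u_s,R]q\|_2^2 .$$

The left side is at most $\tau(q)$. This gives (a) and (b). ∎

### B.4 An irreducible piece

Suppose that $q_n$ is $\theta_n$-good for a tuple $u^{(n)}$, with $\theta_n\to0$. Give each corner $q_nMq_n$ its normalised trace, and form the tracial ultraproduct $\prod_\omega q_nMq_n$, with trace $\operatorname{tr}$. The $q_n$ asymptotically commute with the generators, and the relations asymptotically hold on them. So $\pi(s)=(q_nu_s^{(n)}q_n)$ defines a unitary representation of $\Lambda$ in this algebra. We call it the *compression* to $(q_n)$.

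**Lemma 5.** *There are tuples $u^{(n)}$ as above and $o(1)$-good projections $z_n$ such that the compression to $(z_n)$ commutes only with scalars in $\prod_\omega z_nMz_n$.*

*Proof.* Put $\theta_n=(1-r)/(2n)$ and $K_n=n/d(\theta_n)$. Choose $u^{(n)}$ with $16K_n\tau(D_n)\le\theta_n$, and take $q_n,R_n$ from Lemma 4. Let $B$ be the commutant of the compression to $(q_n)$ in $\prod_\omega q_nMq_n$.

It suffices to find a minimal projection $z$ of $B$. Such a $z$ lifts to projections $z_n\le q_n$ with $\tau(z_n)/\tau(q_n)\to\operatorname{tr}z>0$. These are $o(1)$-good, and the commutant in their corner is $zBz=\mathbb Cz$. So suppose that $B$ has no minimal projection. We will contradict Lemma 4(c).

Call a norm-bounded sequence $(y_n)$ in $M$ *invariant* if $\partial(y_n)=o(\|q_n\|_2)$. Invariant sequences form a \*-algebra. A bounded sequence in the corners $q_nMq_n$ is invariant exactly when it represents an element of $B$. By Lemma 4(a), the sequence $(R_nq_n)$ is invariant. Hence $y=(q_nR_n^2q_n)$ lies in $B$.

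**A small part on which $R$ is large.** Put $y_3=(q_nR_n^3q_n)$, so that $y_3\le y$. Let $E_B$ be the trace-preserving conditional expectation onto $B$, and put $X=E_B(y_3)-y/4$. Then $X\le y$, and $\operatorname{tr}X\ge2^{-13}$ by Lemma 4(b).

Let $f=1_{[2^{-14},1]}(y)$ and $g=y^{-1/2}f$. Since $\operatorname{tr}((1-f)X)\le2^{-14}$, the element $fXf=y^{1/2}(gXg)y^{1/2}$ has positive trace. So $gXg$ has a nonzero positive part, whose support lies under $f$. Choose a projection $f'\in B$ under this support with $0<\operatorname{tr}f'\le1/4$. Then $b=gf'\in B$ satisfies

$$\|b\|\le2^7,\qquad b^*yb=f',\qquad\operatorname{tr}(b^*y_3b)>\tfrac14\operatorname{tr}f' .$$

**Turning it into a projection.** Lift $b$ to $b_n\in q_nMq_n$ with $\|b_n\|\le2^7$. Put $v_n=R_nb_n$ and $p_n=1_{[1/2,\infty)}(v_nv_n^*)$. The sequence $(v_n)$ is invariant, and $(v_n^*v_n)$ represents the projection $f'$.

The elements $v_nv_n^*$ and $v_n^*v_n$ have the same distribution, and $|1_{[1/2,\infty)}(t)-t|\le2|t-t^2|$ for $t\ge0$. Hence $\|p_n-v_nv_n^*\|_k=o(\|q_n\|_k)$ for $k=1,2$. So $(p_n)$ is invariant, and

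$$\frac{\tau(p_n)}{\tau(q_n)}\to\operatorname{tr}f',\qquad\frac{\tau(R_np_n)}{\tau(q_n)}\to\operatorname{tr}(b^*y_3b)>\tfrac14\operatorname{tr}f' .$$

From $R_n\le(1+K_nD_n)^{-1}$ we get $R_n^{1/2}(1+K_nD_n)R_n^{1/2}\le1$, and so $R_nD_nR_n\le1/K_n$. Since $p_n\le2v_nv_n^*$,

$$\tau(D_np_n)\le2^{15}\tau(q_n)/K_n=2^{15}d(\theta_n)\tau(q_n)/n .$$

Thus $p_n$ is $(\eta,d(\theta_n))$-good for most $n$.

**The contradiction.** Lemma 3 gives a $\theta_n$-good $p'$ with $\|p'-p_n\|_2\le\|p_n\|_2/100$. For most $n$, we have $\tau(p')<\tau(q_n)/2$ and

$$\tau(R_np')^{1/2}=\|R_n^{1/2}p'\|_2\ge0.49\,\|p_n\|_2\ge0.48\,\|p'\|_2 .$$

Since $0.48^2>1/8$, this contradicts Lemma 4(c). ∎

### B.5 The path between two runs

**The deformation.** Adjoin to $F$ a new free generator $x'$ for each token $x$. Call the resulting group $\widetilde F$, and let $\widetilde M=L(\widetilde F)$. Write $\lambda(x')=e^{ih_x}$ with $h_x$ self-adjoint in $L(\langle x'\rangle)$.

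The unitaries $e^{ith_x}\lambda(x)$ lie in the algebras of distinct free factors, so they are free. Their nonzero powers have trace zero, as one sees from the exponent sum of $x$. Hence $\lambda(x)\mapsto e^{ith_x}\lambda(x)$ extends to a trace-preserving embedding $\alpha_t:M\to\widetilde M$. The map $\alpha_0$ is the inclusion. By density, $t\mapsto\alpha_t(y)$ is $\|\cdot\|_2$-continuous for each $y\in M$.

Take $u^{(n)}$ and $z_n$ from Lemma 5. On $\ell^2(\widetilde F)$ define

$$\Theta_{n,t}\,\xi=|S|^{-1}\sum_su_s^{(n)}\,\xi\,\alpha_t(u_s^{(n)})^* .$$

The map $\alpha_1$ sends $F$ onto $F_1=\langle x'x:x\in\Sigma\rangle$, and $\widetilde F=F*F_1$. The left-right action of $F\times F_1$ on $\widetilde F$ is free. So is that of $F\times F$ on $\widetilde F\setminus F$. In each case the $\ell^2$ space is a multiple of $\ell^2(F)\otimes\ell^2(F)$, and Lemma 2(a) gives

$$\|\Theta_{n,1}\|\le r,\qquad\big\|\Theta_{n,0}|_{\ell^2(\widetilde F\setminus F)}\big\|\le r. \tag{8}$$

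Let $\pi$ be the compression to $(z_n)$, viewed in $\mathcal M=\prod_\omega z_n\widetilde Mz_n$. It commutes only with scalars there too. Indeed, suppose $(y_n)$ commutes with $\pi$. The second bound in (8) gives

$$(1-r)\|y_n-E_M(y_n)\|_2\le\partial(y_n)=o(\|z_n\|_2).$$

So $(y_n)$ lies in $\prod_\omega z_nMz_n$, and Lemma 5 applies.

**An intermediate value.** Define

$$m_n(t)=\sup\Big\{\frac{\operatorname{Re}\langle\Theta_{n,t}V,V\rangle}{\tau(z_n)}\;:\;V=z_nX\alpha_t(z_n),\ X\in\widetilde M,\ \|X\|\le1\Big\}.$$

For fixed $n$, the functions in the supremum are equicontinuous in $t$, so $m_n$ is continuous. Taking $X=1$ shows that $m_n(0)\to1$. By (8), $m_n(1)\le r$.

Fix $\gamma\in(r,1)$ with $2|S|(1-\gamma)<\kappa^2\gamma$. For most $n$ there is a $t_n$ with $m_n(t_n)=\gamma$.

Since $\widetilde M$ is a factor, there are partial isometries $W_n$ with $W_nW_n^*=z_n$ and $W_n^*W_n=\alpha_{t_n}(z_n)$. Applying the trace-preserving embeddings $y\mapsto W_n\alpha_{t_n}(y)W_n^*$ to $\pi$ gives a second unitary representation $\pi'$ of $\Lambda$ in $\mathcal M$. The admissible $V$ are exactly the products $XW_n$ with $X$ in the unit ball of $z_n\widetilde Mz_n$. Hence

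$$\max_{X\in\mathcal M,\ \|X\|\le1}\ \frac1{|S|}\sum_s\operatorname{Re}\operatorname{tr}\big(X^*\pi(s)X\pi'(s)^*\big)=\gamma . \tag{9}$$

**That value is impossible.** A maximiser $X$ has $\gamma\le\|X\|_2^2\le1$, and

$$\sum_s\|\pi(s)X\pi'(s)^*-X\|_2^2\le2|S|(1-\gamma)<\kappa^2\|X\|_2^2 .$$

Apply (3) to the representation $X\mapsto\pi(g)X\pi'(g)^*$ on $L^2(\mathcal M)$. The invariant part $X_0$ of $X$ is nonzero. It lies in the closed convex hull of the orbit of $X$, and so in the unit ball of $\mathcal M$.

The element $X_0X_0^*$ commutes with $\pi$, so it is a nonzero scalar. Since $\mathcal M$ is finite, a multiple of $X_0$ is a unitary intertwining $\pi'$ and $\pi$. This unitary gives the value $1>\gamma$ in (9). The contradiction proves the first claim of Theorem 2, and Lemma 1 gives the second. ∎

## C PROOFS OF COROLLARY 2 AND PROPOSITION 1

**Corollary 2.** Let $\widehat G$ be presented by (1). Sending $a,b,c$ to the elementary matrices $e_{12}(1),e_{23}(1),e_{31}(t)$ defines a homomorphism to $SL_3(\mathbb F_5[t])$. Its image contains $e_{12}(1)e_{21}(t)$. The trace $3+t$ of this matrix is transcendental over $\mathbb F_5$, so it has infinite order. Thus $\widehat G$ is infinite.

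This group is one of the Kac–Moody–Steinberg groups of Ershov & Jaikin-Zapirain (2010). Their Theorem 1.2 gives property (T) for any group generated by three finite subgroups that are pairwise $\varepsilon$-orthogonal for some $\varepsilon<1/2$. Two subgroups are *$\varepsilon$-orthogonal* if, in every unitary representation without invariant vectors of the group they generate, unit vectors fixed by the one and by the other have inner product of modulus at most $\varepsilon$.

Here each pair of tokens generates the Heisenberg group of order 125. In a nontrivial one-dimensional representation, one of the two tokens fixes no nonzero vector. In a five-dimensional irreducible representation, their fixed lines have inner product $1/\sqrt5<1/2$. So $\widehat G$ has property (T), and Theorem 2 applies.

Now let $F\to G$ be any finite target. The group $SL_3(\mathbb Z)$ is generated by two elements (Trott, 1962), so there is a surjection $F\to SL_3(\mathbb Z)$. The image $\widehat G$ of $F$ in $G\times SL_3(\mathbb Z)$ has finite index. It is therefore infinite, finitely presented, residually finite and Kazhdan. Any finite set of defining relators for it on $\Sigma$ consists of identities of $G$, and Theorem 2 applies. ∎

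**Proposition 1.** We use the usual induction over a Følner set, inside the graded algebra. Assume $N\ne\{e\}$, since otherwise the penalty vanishes. Then $N$ is a nonabelian free group, and $L(N)$ is a $\mathrm{II}_1$ factor.

Call an element *real* if its Fourier coefficients are real. Real projections of $L(N)$ take every trace in $[0,1]$: use spectral projections of $\lambda(w)+\lambda(w)^*$ for some $e\ne w\in N$. If $p,p'$ are nonzero real projections of $L(N)$, then $p'L(N)p$ contains a nonzero real element, and its polar part is real. The usual exhaustion argument thus compares any two real projections by real partial isometries. Composing with $\lambda(w)$, where $\bar w=g$, gives:

(∗) Any two real projections of $L(N)$ with equal trace are joined by a real partial isometry of any prescribed degree $g$.

Let $\Gamma$ be free and co-amenable, and let $\ell$ be the greatest length of a word in $\mathcal R$. Fix $\varepsilon>0$. Choose a finite set $Y\subset\widehat G/\Gamma$ such that all but $\varepsilon|Y|$ of its points remain in $Y$ under every word of length at most $\ell$. Choose coset representatives $g_y$ for $y\in Y$.

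Split $1$ into real projections $p_y\in L(N)$ of equal trace, and let $p$ be one of them. By (∗), there are real partial isometries $v_y$ of degree $g_y$ with $v_y^*v_y=p$ and $v_yv_y^*=p_y$. Applying (∗) to a free basis of $\Gamma$ gives a homomorphism $\sigma$ from $\Gamma$ to the real unitaries of $pMp$, with $\sigma(h)$ of degree $h$. For each token $x$, the sum

$$\sum_{y\in Y:\ \bar xy\in Y}v_{\bar xy}\,\sigma\big(g_{\bar xy}^{-1}\,\bar x\,g_y\big)\,v_y^*$$

is a real partial isometry of degree $\bar x$. Complete it by (∗) to a real unitary $U_x$ of the same degree. For $w\in\mathcal R$ we have $U_wv_y=v_y$ at every non-exceptional $y$. Hence $\|U_w-1\|_2^2\le4\varepsilon$.

Finally, the real unitary $\lambda(x)^*U_x\in L(N)$ has a real skew-adjoint logarithm. Off its $-1$ eigenspace, take the principal logarithm. On that eigenspace, take $\pi(v-v^*)$, where $v$ is a real partial isometry between two halves of it. Truncating the Fourier series of this logarithm symmetrically gives a one-step relational rule. By (4) and the construction in Appendix A, its limiting penalty is at most $5|\mathcal R|\varepsilon$ once the truncation is long enough. ∎
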